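\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{{\it KL}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\sgn}{\mathop{\rm sgn}}

\begin{document}

\title{Cooling an unknown landscape by scheduled linear feedback:\\
polynomial relaxation times in fixed dimension $n\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an underdamped Langevin equation in fixed dimension $n\ge2$ that is driven by high-temperature noise, and ask how quickly a feedback force can bring it close, in total variation, to the Gibbs measure at a low temperature $1/\beta$. With the constant linear feedback studied in [Breiten et al., J. Math. Phys. {\bf 62}, 123302, 2021], this takes a time exponential in $\beta$ already for a double well. We prove that a time polynomial in $\beta$ suffices if the feedback is affine in position and velocity and its gains follow a schedule. The schedule is deterministic and polynomially bounded, and it is the same for all potentials that obey a given power-law lower bound and given polynomial bounds on their derivatives up to order two. For sufficiently large classes of $C^s$ potentials that grow like $|x|^p$, $p>2$, with gradient $O(|x|^{p-1})$, we show that the optimal exponent of $\beta$ is $2+(n-2)/s$. Schedules come arbitrarily close to this exponent, and no control that works for the whole class can beat it, even if it is nonlinear and depends on the entire past. The proof rests on a dichotomy: either the potential is so close to a quadratic that constant feedback mixes quickly, or its anharmonicity can be used to carry out computations, although its location, sign and size are unknown.
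\end{abstract}

\section{Introduction}

Sampling a Gibbs measure at low temperature is a basic task in molecular simulation, Bayesian statistics and non-convex optimisation, and the underdamped Langevin equation is one of the standard tools for it. When the potential has several wells, the relaxation time grows exponentially with the inverse temperature $\beta$; see \cite{HHS,LRS} for sharp asymptotics. Lowering the temperature gradually does not remove the difficulty, since simulated annealing relies on logarithmic schedules that arrive at $\beta$ only after an exponentially long time \cite{HKS,JM}. Decaying learning rates can give exponential gains for particular landscapes \cite{Ozgul}, and other remedies modify the landscape or restart the dynamics \cite{ChoiWang,KM}.

Control theory suggests another approach. For linear stochastic systems, linear feedback with time-dependent gains steers one Gaussian law to another in finite time \cite{CGP16}. For a nonlinear Langevin equation at high temperature, a constant linear feedback on the velocity turns a colder Gibbs measure into the invariant one \cite{CGP15}. Breiten, Hartmann, Neureither and Sharma \cite{BHNS} examined this mechanism as a non-asymptotic substitute for annealing on multimodal landscapes. They found that it degenerates to overdamped dynamics or to gradient descent when the two temperatures are far apart, and they proposed to study more general feedback laws. This leaves open the question behind their work: can linear feedback cool a multimodal system quickly, without being told where the wells are?

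In this paper we show that it can, in every fixed dimension $n\ge 2$. We use controls $u_t=A_tX_t+B_t^\top Y_t+c_t$, where $X,Y$ are position and velocity and $A,B,c$ are deterministic functions of time. Theorem \ref{thm:poly} gives one such schedule that brings the system within total variation distance $\eps$ of the Gibbs measure, simultaneously for all potentials with a given power-law lower bound and given polynomial $C^2$ bounds. Its duration is polynomial in $\beta/\eps$. So are its gains, which means that the exponential cost has not been hidden in a change of time. Theorem \ref{thm:opt} identifies the optimal exponent of $\beta$ as $2+(n-2)/s$ for sufficiently large classes of $C^s$ potentials with a fixed superquadratic order of growth. On these classes, nonlinear feedback with unlimited memory has no advantage in the exponent over a linear schedule.

The proof has three steps. First, short pulses of high gain act on phase space as affine maps, and with their help the force can be read at prescribed places. Second, finite differences of such readings give a quadratic operation whose coefficient is a third derivative of the smoothed potential. This coefficient is unknown, but using it twice produces a logistic iteration whose limit does not depend on it. We obtain a comparator, and from it a finite automaton that scans the landscape and draws a sample. Third, the comparator can fail only if the potential is almost quadratic. In that case the constant feedback of \cite{BHNS,CGP15} mixes quickly, and in the other case it preserves the sample, so we always finish with it.

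Several ingredients have precedents. That affine operations together with one \emph{known} nonlinearity are universal is familiar from quantum computation \cite{LB} and from neural networks and flows \cite{DuanCai,KL}. The use of coordinates as registers, and of second differences to produce squares, appears in \cite{KL}, and computation by a moving particle goes back at least to \cite{Moore}. Strong pulses and shears are used in \cite{KPS} to control noiseless Liouville equations in small time by means of suitable control potentials. That an unknown gain acquires a known sign when it is used twice is an idea from extremum seeking \cite{SK}. For the kinetic Fokker--Planck equation, \cite{BK} accelerates convergence near equilibrium by a control that is computed from the potential. Minimax rates for sampling from exact function values are studied in \cite{HB}, and our lower bound is a standard testing argument \cite{Tsybakov}. To our knowledge, no polynomial bound on the cooling time was known for a linear feedback that is independent of a general multimodal potential.

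Section \ref{sec:model} introduces the model and states the results. The high-gain limits that serve as building blocks are derived in Section \ref{sec:limits} and assembled in Section \ref{sec:cooling}, which also contains the lower bound. Section \ref{sec:discussion} discusses the scope of the results. Two appendices contain the estimates for the stochastic differential equation.

\section{Langevin dynamics with scheduled feedback}\label{sec:model}

Let $Z=(X,Y)$ solve
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=Y_t\,dt\,,\\
dY_t&=\bigl(\sigma u_t-\nabla V(X_t)-\gamma Y_t\bigr)dt+\sigma\,dW_t\,,\qquad Z_0=z=(x,y)\in\R^{2n}\,.
\end{aligned}
\end{equation}
Here $W$ is a standard Brownian motion in $\R^n$, the matrix $\sigma$ is invertible, and $2\gamma=\bar\beta\sigma\sigma^\top$ for a fixed simulation temperature $1/\bar\beta$. The target is the probability measure
\[
\mu_\beta^V(dx,dy)\propto e^{-\beta H(x,y)}\,dx\,dy\,,\qquad H(x,y)=\tfrac12|y|^2+V(x)\,,
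\]
with $\beta\ge1$. The \emph{constant feedback}
\begin{equation}\label{const}
u_t=\tfrac12(\bar\beta-\beta)\sigma^\top Y_t
\end{equation}
replaces the friction $\gamma$ by $\Gamma=\frac12\beta\sigma\sigma^\top$, and therefore leaves $\mu_\beta^V$ invariant \cite{BHNS,CGP15}.

\begin{rem}\label{rem:flux}
A feedback that preserves $\mu^V_\beta$ at all times obeys the classical flux bound: in equilibrium,
\[
\bE|f(X_T)-f(X_0)|\le T\int|y\cdot\nabla f(x)|\,d\mu^V_\beta\,.
\]
For a symmetric double well, take $f$ equal to $0$ near one minimum and to $1$ near the other. The integral is then exponentially small in $\beta$, so the initial well is remembered for an exponentially long time. Our schedules do not preserve $\mu_\beta^V$ at intermediate times.
\end{rem}

\subsection{The cooling problem}

For an integer $s\ge2$ and numbers $p>0$, $L\ge1$, let $\cV(s,p,L)$ be the set of all $V\in C^s(\R^n)$ with
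\begin{equation}\label{class}
V(x)\ge \frac{|x|^p}{L}-L\,,\qquad |\nabla^kV(x)|\le L(1+|x|)^L\quad(0\le k\le s)\,.
\end{equation}
For $p>2$, let $\cV_{\rm st}(s,p,L)$ be the subset of \emph{steep} potentials, which in addition satisfy
\[
|\nabla V(x)|\le L(1+|x|)^{p-1}\,.
\]
No assumption is made on the number or the non-degeneracy of the critical points.

\begin{defn}
A \emph{schedule} of duration $T$ is a control
\[
u_t=A_tX_t+B_t^\top Y_t+c_t\,,\qquad 0\le t\le T\,,
\]
where $A_t,B_t\in\R^{n\times n}$ and $c_t\in\R^n$ are deterministic and piecewise constant. Its \emph{size} is the larger of $\sup_t(|A_t|+|B_t|+|c_t|)$ and the number of pieces.
\end{defn}

Under a schedule, \eqref{sde} has a unique global solution, because the generator applied to $H+|x|^2+L+1$ is bounded above by a multiple of this function. We write $\|\mu-\mu'\|_\TV=\sup_E|\mu(E)-\mu'(E)|$. The aim is to achieve
\begin{equation}\label{goal}
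\bigl\|{\rm Law}(Z_T)-\mu_\beta^V\bigr\|_\TV\le\eps\,.
\end{equation}
Once \eqref{goal} holds, the constant feedback maintains it at all later times.

\begin{thm}[Polynomial cooling]\label{thm:poly}
Let $n\ge2$, $p>0$ and $L\ge1$. There is a constant $C=C(n,p,L,\sigma,\bar\beta)$ with the following property. For all $\beta\ge1$ and $\eps\in(0,\frac12]$ there is a schedule, of duration and size at most $(\beta/\eps)^C$, that achieves \eqref{goal} for every $V\in\cV(2,p,L)$ and every initial point with $|z|\le\beta/\eps$.
\end{thm}

To judge how good schedules are, we compare them with general controls. A \emph{strategy} is a progressively measurable functional $u_t$ of the path $(Z_r)_{r\le t}$ and of an independent random variable. The functional is the same for all $V$ in the class under consideration, and we require that for each such $V$ equation \eqref{sde} has a weak solution on $[0,T]$ that is unique in law.

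\begin{thm}[Optimal exponent]\label{thm:opt}
Let $n\ge2$, $s\ge2$, $p>2$, $L\ge1$, and set
\[
\kappa=2+\frac{n-2}{s}\,.
\]
\begin{enumerate}
\item[(a)] For every $\alpha>0$ there is a constant $C=C(\alpha,n,s,p,L,\sigma,\bar\beta)$ with the following property. For all $\beta\ge1$ and $\eps\in(0,\frac12]$ there is a schedule of size at most $(\beta/\eps)^C$ and duration
\[
T\le C(\beta/\eps)^{\kappa+\alpha}
\]
that achieves \eqref{goal} for every $V\in\cV_{\rm st}(s,p,L)$ and every $|z|\le\beta/\eps$.
\item[(b)] If $L\ge L_0(n,s,p)$, there are $c,\beta_0>0$ with the following property. If $\beta\ge\beta_0$ and a strategy, started from a fixed point, achieves \eqref{goal} with $\eps=\frac12$ at a deterministic time $T$ for every $V\in\cV_{\rm st}(s,p,L)$, then
\[
T\ge c\,(\beta/\log\beta)^\kappa\,.
\]
\end{enumerate}
\end{thm}

\paragraph*{Conventions}
From now on $n\ge2$, and $\cV$ denotes one of the two classes. Constants $C,c>0$ may change from line to line, while $C_0,C_1,\dots$ are fixed. All of them depend only on $n,s,p,L,\sigma,\bar\beta$ and $\alpha$. The parameters $M,P,Q,N,G,\Lambda$ are always assumed to exceed a suitable constant. For $\beta\ge1$, \eqref{class} gives $\int e^{-\beta V}\ge ce^{-C\beta}$ and $\int_{|x|>R}e^{-\beta V}\le Ce^{\beta L-\beta R^p/(2L)}$. Hence
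\begin{equation}\label{tail}
\mu_\beta^V(|x|>R)\le Ce^{-R^p/(4L)}\,,\qquad \mu_\beta^V(|y|>R)\le Ce^{-R^2/4}\qquad(R\ge C)\,.
\end{equation}

\section{High-gain limits}\label{sec:limits}

We regard the coordinates $z_1,\dots,z_{2n}$ of $z=(x,y)$ as registers. An assignment $z_i\leftarrow\cdots$ denotes the map that changes $z_i$ as indicated and fixes the other coordinates.

\begin{defn}
A schedule of duration $T$ \emph{realises} an operation $\Psi\colon\R^{2n}\to\R^{2n}$ \emph{to order} $M$ if
\[
\bP\bigl(|Z_T-\Psi(z)|\le1/M\bigr)\ge1-1/M\qquad\text{for all }V\in\cV\text{ and }|z|\le M\,.
\]
The operation may depend on $V$, but the schedule may not. The operation may also contain standard Gaussian variables, which are then fixed linear combinations of the increments of $W$ during the schedule.
\end{defn}

We use the following \emph{composition rule}. Consider at most $C$ operations. Suppose that they and their Lipschitz constants are bounded by $R^C$ on the ball of radius $R$, for every $R\ge M$, whenever their Gaussian variables are bounded by $M$. Then realising each of them to order $M^{C'}$, for a large constant $C'$, realises their composition to order $M$. Indeed, the exact orbit stays in a ball of polynomial radius, each error is amplified by a polynomial factor, and the failure probabilities add up by the Markov property. Gaussian variables that belong to different operations are independent.

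\subsection*{Affine maps and force readings}

A gain of order $1/\delta$ that acts for a short time $\delta$ changes the velocity by an affine function of the state, while force and noise have no time to act. Positions can be moved by inflating the velocity, flying freely for a short time, and deflating it again. This leads to the first building block.

\begin{lem}\label{lem:affine}
Let $F\in\R^{2n\times2n}$ and $f\in\R^{2n}$ satisfy $\det F\ge0$ and $|F|,|f|\le M$. Then $z\mapsto Fz+f$ is realised to order $M$ by a schedule of duration at most $1/M$ and size at most $M^C$.
\end{lem}

Singular maps are allowed, so registers can be erased. Next, frequent affine corrections can hold the position in place while the velocity integrates the force. Doing so for a time $\tau$ measures the force with an error of order $\tau^{-1/2}$.

\begin{lem}\label{lem:read}
Let $i\ne j$, let $v,h\in\R^n$ and $\tau>0$ satisfy $|v|,|h|,\tau,1/\tau\le M$, and let $\nu$ be a probability measure on $[-M,M]^n$. Then the \emph{reading}
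\begin{equation}\label{read}
z_i\leftarrow z_i+\int v\cdot\nabla V(q+z_jh)\,\nu(dq)+\frac{|\sigma^\top v|}{\sqrt\tau}\,\xi\,,
\end{equation}
with $\xi$ standard Gaussian, is realised to order $M$ by a schedule of duration at most $\tau+1/M$ and size at most $M^C$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:pulses}.

\subsection*{Detecting anharmonicity}

Fix a length $\rho\ge1$, a force scale $S\ge1$ and a resolution $\eta\in(0,1]$, where
\begin{equation}\label{scale}
|\nabla V|\le S\quad\text{on }[-3\rho,3\rho]^n\quad\text{for all }V\in\cV\,.
\end{equation}
These three parameters are chosen in Section \ref{sec:upper}. \emph{No constant depends on them.}

Let $\chi$ be a smooth probability density supported in the unit ball, let $\chi_\eta=\eta^{-n}\chi(\cdot/\eta)$, and put
\[
\tilde V(x)=\frac{V(\rho x)}{\rho S}\,,\qquad U=\tilde V*\chi_\eta\,.
\]
Since $|\nabla\tilde V|\le1$ on $[-3,3]^n$, we have
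\begin{equation}\label{moll}
|U-\tilde V|\le\eta\,,\qquad|\nabla^kU|\le C\eta^{1-k}\quad(1\le k\le5)\qquad\text{on }[-2,2]^n\,.
\end{equation}
Fix a finite set $\Theta$ of unit vectors on which no nonzero homogeneous cubic polynomial vanishes identically. Let $(q_k,\theta_k)$, $1\le k\le K$, enumerate the pairs formed by a point of an $\eta^4$-net of $[-1,1]^n$ and an element of $\Theta$, with $K\le C\eta^{-4n}$. Define
\[
a_k=a_k(V)=\partial_{\theta_k}^3U(q_k)\,,\qquad\text{so that}\quad|a_k|\le\bar a:=C\eta^{-2}\,.
\]
We call $V$ \emph{anharmonic} if $\max_k|a_k|\ge\eta$.

\begin{lem}\label{lem:dich}
(a) If $V$ is not anharmonic, there is a polynomial $\Pi$ of degree at most two with $|V-\Pi|\le C_1\eta\rho S$ on $[-\rho,\rho]^n$.

(b) Let $\cV=\cV_{\rm st}(s,p,L)$ and $S=L\bigl((1+3\sqrt n)\rho\bigr)^{p-1}$. There are constants $\eta_0,\rho_0$ such that every $V\in\cV$ is anharmonic if $\eta=\eta_0$ and $\rho\ge\rho_0$.
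\end{lem}

\begin{proof}
(a) By \eqref{moll} with $k=4$, we have $|\partial^3_\theta U|\le C\eta$ on all of $[-1,1]^n$ for $\theta\in\Theta$. By the choice of $\Theta$, also $|\nabla^3U|\le C\eta$ there. Thus $\tilde V$ is within $C\eta$ of the second-order Taylor polynomial of $U$ at the origin, and it remains to rescale.

(b) This $S$ satisfies \eqref{scale}. For $0<t\le1$ let
\[
d(t)=t^{-2}\rho^{-p}\bigl(V(t\rho e_1)+V(-t\rho e_1)-2V(0)\bigr)\,.
\]
By \eqref{class}, $d(1)\ge2/L-4L\rho^{-p}$. Steepness gives $|V(x)|\le C(1+|x|^p)$, and so $d(t)\le Ct^{p-2}+Ct^{-2}\rho^{-p}$. Fixing first $t$ small and then $\rho_0$ large, we get $d(1)-d(t)\ge1/L$. For a polynomial of degree at most two, the function $d$ is constant. If $V$ were not anharmonic, part (a) would therefore give $|d(1)-d(t)|\le C\eta t^{-2}$, which is impossible for small $\eta$.
\end{proof}

\subsection*{Nonlinear operations}

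A second difference of readings removes the affine part of the force and leaves a square.

\begin{lem}\label{lem:square}
Let $P\ge1/\eta$, $|b|\le P$, $i\ne j$ and $k\le K$. The operation $z_i\leftarrow z_i+b\,a_kz_j^2$ is realised to order $P$ by a schedule of duration at most $P^C/S^2$ and size at most $(P\rho S)^C$.
\end{lem}

\begin{proof}
For $|r|\le1$ let
\[
g(r)=\partial_{\theta_k}U(q_k+r\theta_k)=\frac1S\int\theta_k\cdot\nabla V\bigl(\rho(q_k-w)+r\rho\theta_k\bigr)\chi_\eta(w)\,dw\,.
\]
Then $g''(0)=a_k$, and $|g''''|\le C\eta^{-4}\le CP^4$ by \eqref{moll}. With $\lambda=P^{-6}$, Taylor's formula gives
\[
b\lambda^{-2}\bigl(g(\lambda z_j)+g(-\lambda z_j)-2g(0)\bigr)=b\,a_kz_j^2+O(P^{-3})\qquad(|z_j|\le P)\,.
\]
Three readings \eqref{read} with $|v|\le2P^{13}/S$ add the left-hand side to $z_i$. If each has $\tau=P^{32}/S^2$, their total noise has standard deviation $O(P^{-3})$. By Lemma \ref{lem:read} and the composition rule, their composition can be realised to an order $M=(P\rho S)^C\ge 3PS^2$, with duration at most $3\tau+S^{-2}$. Chebyshev's inequality for the noise completes the proof.
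\end{proof}

The coefficients $a_k$ are unknown, and most of them may vanish. To eliminate them, consider the logistic equation
\[
\dot w=\Bigl(\sum_ka_k^2\Bigr)\,r\,(1-w^2)\,,\qquad w(0)=0\,.
\]
Its solution always stays in $[-1,1]$, and it converges to $\sgn r$ as soon as one coefficient is nonzero. A discrete version of this equation allows us to evaluate any step function.

\begin{lem}\label{lem:table}
Let $N\le Q$ and $2\le i\le n$. Let $g\colon\R\to[-N,N]$ be a step function with at most $N$ jumps, all in $[-N,N]$. There is a schedule of duration at most $(Q/\eta)^C/S^2$ and size at most $(Q\rho S/\eta)^C$ such that, for all $V\in\cV$ and $|z|\le Q$, with probability at least $1-1/Q$,
\[
\bigl|Z_T-(x+\tilde g\,e_i,\,0)\bigr|\le1/Q\qquad\text{for some number }\tilde g\text{ with }|\tilde g|\le4N^2\,.
\]
If $V$ is anharmonic and $x_1$ has distance at least $1/Q$ from the jumps, one can take $\tilde g=g(x_1)$.
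\end{lem}

\begin{proof}
Away from its jumps $t_l$, we can write $g=g_0+\sum_lg_l\sgn(\cdot-t_l)$ with $|g_0|,|g_l|\le N$. Put $\omega=1/(8Q\bar a^2)$. For a jump $t$ and $k\le K$, let $E_{k,t}$ be the composition, from left to right, of
\[
y_2\leftarrow0\,,\qquad y_2\leftarrow y_2+a_k(1-y_1^2)\,,\qquad y_1\leftarrow y_1+\omega a_k(x_1-t)y_2\,,\qquad y_2\leftarrow0\,.
\]
It erases $y_2$ and performs
\begin{equation}\label{logistic}
y_1\leftarrow y_1+\omega a_k^2(x_1-t)(1-y_1^2)\,.
\end{equation}
Observe that
\[
1-y_1^2=\tfrac12(y_1+1)^2+\tfrac12(y_1-1)^2-2y_1^2\,,\qquad
(x_1-t)y_2=\tfrac14(y_2+x_1-t)^2-\tfrac14(y_2-x_1+t)^2\,.
\]
Each square can be added by Lemma \ref{lem:square}, if we shift $y_1$ or $y_2$ beforehand and undo the shift afterwards. Thus $E_{k,t}$ is a composition of a bounded number of operations from Lemmas \ref{lem:affine} and \ref{lem:square}. These are polynomial maps of degree at most two, with coefficients bounded by $(Q/\eta)^C$. For any $P\ge Q/\eta$, the composition rule therefore realises $E_{k,t}$ to order $P$ with duration $P^C/S^2$ and size $(P\rho S)^C$. Here and below in this proof, affine maps are realised to order at least $S^2$, so that each takes time at most $S^{-2}$.

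Let $m=\lceil2Q^2/(\omega\eta^2)\rceil$. For each jump $t_l$ in turn, erase $y$, run $m$ times through $E_{1,t_l},\dots,E_{K,t_l}$, and apply $x_i\leftarrow x_i+g_ly_1$. At the end, add $g_0$ to $x_i$ and erase $y$. This list has $I\le(Q/\eta)^C$ operations, with $I\ge 2$. We realise each to order $P=(IQ/\eta)^4$, which gives the stated duration and size. Outside an event of probability $I/P$, every operation that starts in the ball of radius $P$ has error at most $1/P$. The following estimates show inductively that the state never leaves this ball.

The position coordinates other than $x_i$ move by at most $I/P$ in total. Fix a jump $t_l$ and let $r=x_1-t_l$, with the initial value of $x_1$. Put $\sgn0=1$, and
\[
d=1-y_1\sgn r\,,\qquad\lambda_k=\omega a_k^2|r|\in[0,\tfrac14]\,.
\]
As long as $|d|\le\frac32$, the realised version of \eqref{logistic} replaces $d$ by $d\,(1-\lambda_k(2-d))$, up to an error of at most $2I/P$. The factor $1-\lambda_k(2-d)$ lies in $[0,1-\lambda_k/2]$. Since initially $|d|\le1+1/P$, induction gives
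\[
|d|\le\exp\Bigl(-\frac12\sum\lambda_k\Bigr)+\frac{3I^2}{P}\le\exp\Bigl(-\frac12\sum\lambda_k\Bigr)+Q^{-4}\le\frac32\,,
\]
where the sum runs over the steps performed so far for this jump. In particular $|y_1|\le\frac52$. The amount added to $x_i$ is thus at most $N+\frac52N^2\le4N^2$ in absolute value, up to an error $I/P$.

If $V$ is anharmonic and $|r|\ge1/Q$, the complete sum is at least $m\omega\eta^2/Q\ge2Q$. Then $|y_1-\sgn r|\le2Q^{-4}$ at the end of the iteration. If this holds for every jump, the amount added to $x_i$ differs from $g(x_1)$ by at most $2N^2Q^{-4}+I/P\le1/(2Q)$.
\end{proof}

\section{Fast cooling}\label{sec:cooling}

We first describe a sampling method that uses noisy energy differences at prescribed points and has polynomially many memory states. We then run it on the Langevin system.

\subsection{Sampling with finite memory}

An \emph{automaton of complexity $N$} has states $0,\dots,N-1$, starts in $j_0=0$, and makes at most $N$ steps
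\begin{equation}\label{auto}
j_k=\psi_k(j_{k-1},O_k)\,,\qquad O_k=V(b_k')-V(b_k)+\varsigma_k\xi_k\,,
\end{equation}
with independent standard Gaussian $\xi_k$. We require that
\begin{itemize}
\item each $\psi_k(j,\cdot)$ is a step function with at most $N$ jumps;
\item $b_k,b_k'\in[-N,N]^n$, and either $b_k=b_k'$ or $|b_k-b_k'|\ge1/N$;
\item $1/N\le\varsigma_k\le1$.
\end{itemize}
If $j$ is the last state, the \emph{output} is $\hat x=(\phi_0+\phi_1j,\phi_2(j),\dots,\phi_n(j))$, where the numbers $\phi_0,\phi_1$ and the functions $\phi_2,\dots,\phi_n$ are bounded by $N$. Taking the first coordinate affine in $j$ saves a register when $n=2$. None of these data may depend on $V$. The \emph{cost} of the automaton is
\[
\mathcal C=\sum_k|b_k'-b_k|^2/\varsigma_k^2\,.
\]

\begin{lem}\label{lem:auto}
Fix $\alpha>0$ and a constant $C_0\ge1$. For $1\le\beta\le\Lambda$ there is an automaton of complexity at most $\Lambda^C$ and cost at most $\Lambda^{\kappa+\alpha}$ with the following property. For every $V\in\cV(s,p,L)$, its output can be coupled with a variable $X'$ of law $\pi\propto e^{-\beta V}dx$ so that
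\[
\bP\bigl(|\hat x-X'|\le\tfrac12\Lambda^{-C_0}\bigr)\ge1-C\beta/\Lambda\,.
\]
\end{lem}

\begin{proof}
Let $R=(\log\Lambda)^{2/p}$ and $\mathcal D=[-R,R]^n$. By \eqref{tail}, $\pi(\mathcal D)\ge1-1/\Lambda$. Fix an integer $J>n/(s\alpha)$ and put $m=\lceil\Lambda^{1/(sJ)}\rceil$. Divide $\mathcal D$ into $m^n$ equal cubes and repeat the division until there are $J+1$ generations. The cubes of the last generation, the \emph{leaves}, have side $h=2Rm^{-J-1}$. In each leaf we place a regular grid of $s^n$ nodes.

\emph{Estimating the potential.}
Traverse the tree of cubes depth first. On entering a cube, observe the difference between the values of $V$ at its centre and at the centre of its parent. In a leaf, also observe the differences between each node and the centre. All these observations have $\varsigma=1/(\Lambda\log\Lambda)$. The points involved lie in a translate of the lattice $\frac{h}{2(s-1)}\mathbb Z^n$, so distinct points are polynomially separated. Since $n\ge2$, the cost is at most
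\[
C\varsigma^{-2}\sum_{\ell=1}^{J+1}m^{n\ell}(Rm^{1-\ell})^2\le CR^2(\Lambda\log\Lambda)^2\,m^{(n-2)J+n}\le\Lambda^{\kappa+\alpha}\,.
\]
Round each observation down to a multiple of $1/\Lambda$. There are polynomially many observations, so with probability at least $1-1/\Lambda$ all rounded values have error at most $2/\Lambda$. Call this event $\Omega$.

Summing $J+2$ rounded observations gives an estimate of $V-V(0)$ at each node. On each leaf, let $\hat V$ be the tensor-product Lagrange interpolant of these estimates. Interpolation reproduces polynomials of degree less than $s$, and its norm depends only on $n$ and $s$. Hence, on $\Omega$,
\begin{equation}\label{Vhat}
\sup_{\mathcal D}|\hat V-V+V(0)|\le C/\Lambda+CR^Lh^s\le C/\Lambda\,.
\end{equation}

\emph{Drawing a sample.}
Divide each leaf into equal cubic cells of diameter at most $\frac12\Lambda^{-C_0}$, so that $\mathcal D$ consists of $m_1^n\le\Lambda^C$ cells $\mathcal D_i$. When the observations in a leaf are complete, the weights $w_i=\int_{\mathcal D_i}e^{-\beta\hat V}dx$ of its cells are known. For each of these cells make one step with $b=b'=0$ and $\varsigma=1$. This step has no cost and provides a standard Gaussian variable. An increasing function transforms it into a standard Gumbel variable $\zeta_i$. Round the score $\log w_i+\zeta_i$ down to a multiple of $1/\Lambda$, and remember only the best rounded score so far and its cell.

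For any positive weights, $\log w_i+\zeta_i$ is the largest score with probability $w_i/\sum_jw_j$; this is the Gumbel-max identity \cite{Yellott}. Cell $i$ is certainly selected if it wins by more than $1/\Lambda$. Apply the identity with $w_i$ replaced by $e^{-1/\Lambda}w_i$, and use \eqref{Vhat}. Given observations in $\Omega$, cell $i$ is selected with probability at least
\[
e^{-1/\Lambda}\frac{w_i}{\sum_jw_j}\ge e^{-C\beta/\Lambda}\,\pi(\mathcal D_i)\,.
\]
The selected cell can therefore be coupled with $X'$ so that it contains $X'$ with probability at least $1-C\beta/\Lambda$.

\emph{Complexity.}
Truncate all rounded observations and scores to $[-\Lambda^2,\Lambda^2]$. On $\Omega$, the observations are $O(R^L)$ and $|\log w_i|\le C\Lambda R^L$. Truncation thus changes the outcome with probability at most $2/\Lambda$. The memory holds at most $J+1+s^n$ observations, one score and one cell; the position in the traversal is determined by the step number. This gives $\Lambda^C$ states. Rounded observations and scores are monotone functions of $O_k$, so the transitions have at most $\Lambda^C$ jumps.

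In a last step, replace the state by $j=\sum_{r=1}^nk_rm_1^{n-r}$, where $k_1,\dots,k_n\in\{0,\dots,m_1-1\}$ are the integer coordinates of the selected cell. Let the first coordinate of the output be $-R+2Rj/m_1^n$, and let the others be $-R+2Rk_r/m_1$, $r\ge2$. This point lies in the closure of the selected cell.
\end{proof}

\subsection{Running the automaton}

The next statement holds for every choice of $(\rho,S,\eta)$ that satisfies \eqref{scale}. It is important that the bound in (i) does not involve these parameters.

\begin{prop}\label{prop:run}
For $\beta\ge1$ and every automaton of complexity $N$ and cost $\mathcal C$, there is a schedule of size at most $(N\rho S/\eta)^C$ and duration
\begin{equation}\label{duration}
T\le C\,\mathcal C+1+(N/\eta)^C/S^2
\end{equation}
such that, for all $V\in\cV$ and $|z|\le N$, the following holds with probability at least $1-1/N$:
\begin{enumerate}
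\item[(i)] $|Z_T|\le N^{C_2}$;
\item[(ii)] if $V$ is anharmonic, then $|Z_T-(\hat x,\beta^{-1/2}\Xi)|\le1/N$.
\end{enumerate}
Here $C_2\ge1$, $\hat x$ is the output of the automaton, driven by Gaussian variables built from $W$, and $\Xi$ is a standard Gaussian vector independent of $\hat x$.
\end{prop}

\begin{proof}
Choose $D=N^C$ with $|V(b_k')-V(b_k)|+N\le D/4$ for all $k$ and $V$. The state $j$ is stored as $x_1=jD$. Define
\[
g_k(w)=D\,\psi_k(j,w-jD)\qquad\text{if }-D/2\le w-jD<D/2\,,\quad0\le j<N\,,
\]
and $g_k=0$ elsewhere. This function has at most $3N^2$ jumps and satisfies the hypotheses of Lemma \ref{lem:table} with $N_1=3N^2D$ in place of $N$. Put $Q=N_1^4$. All affine maps and readings below are realised to order $Q$.

We can add $O_k$ to $x_1$. If $b_k\ne b_k'$, use \eqref{read} with $v=b_k'-b_k$, $h=0$, $\nu$ uniform on the segment $[b_k,b_k']$, and $\tau=|\sigma^\top v|^2/\varsigma_k^2\in[cN^{-2},CN^4]$. If $b_k=b_k'$, compose two readings with $\nu=\delta_0$, $h=0$, $\tau=N^{-2}$ and opposite vectors $\pm v$. The forces cancel, and $v$ can be chosen to give any variance in $(0,1]$.

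The schedule begins with $z\leftarrow0$. Its $k$th round consists of three actions:
\begin{enumerate}
\item add $O_k$ to $x_1$;
\item add $g_k(x_1)$ to $x_2$ by Lemma \ref{lem:table};
\item apply $z\mapsto(x_2,0,\dots,0)$.
\end{enumerate}
After the last round, for $i=2,\dots,n$, add to $x_i$ the step function of $x_1$ that equals $\phi_i(j)$ on $[jD-D/2,jD+D/2)$ and vanishes elsewhere. Then apply $x_1\leftarrow\phi_0+\phi_1x_1/D$, erasing $y$ in the same affine map. Finally add Gaussian noise of variance $1/\beta$ to each $y_i$, as above. The bounds on size and duration follow from Lemmas \ref{lem:affine}, \ref{lem:read} and \ref{lem:table}.

We discard three events. The first is that one of the variables $\xi_k,\Xi_i$ exceeds $N$ in absolute value. The second is that an action which starts in the ball of radius $Q$ fails to meet its error bound; this has probability at most $CN/Q$. The third is that, for the exact automaton \eqref{auto}, some $j_{k-1}D+O_k$ lies within $6/Q$ of a jump of $g_k$. Given $j_{k-1}$, the density of $O_k$ is at most $N$, so this has probability at most $36N^4/Q$. The total is less than $1/N$.

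Outside these events, the first assertion of Lemma \ref{lem:table} shows by induction that the state has norm at most $CN_1^2\le Q$ after each action, for every $V\in\cV$. This proves (i).

Now let $V$ be anharmonic. We claim that after round $k$ we have $|x_1-j_kD|\le4/Q$, while all other coordinates are at most $1/Q$ in absolute value. This holds for $k=0$. If it holds for $k-1$, then after the first action $x_1$ is within $5/Q$ of $j_{k-1}D+O_k$, and $|x_2|\le2/Q$. Hence $x_1$ has distance at least $1/Q$ from the jumps. Since $|O_k|\le D/4$, we have $g_k(x_1)=j_kD$. The second action gives $|x_2-j_kD|\le3/Q$, and the third proves the claim. The final actions add an error of at most $C/Q$, and (ii) follows.
\end{proof}

\subsection{Relaxation under constant feedback and the upper bounds}\label{sec:upper}

Let $\cP_t$ be the transition kernel of \eqref{sde} under the constant feedback \eqref{const}. This feedback has two tasks: it converts closeness in phase space into closeness in total variation, and it samples almost quadratic potentials. The following lemma is proved in Appendix \ref{app:const}.

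\begin{lem}\label{lem:const}
There are constants $C_0,C_3,C_4\ge1$ such that the following holds for $1\le\beta\le G$, $V\in\cV(2,p,L)$ and $|z|,|z'|\le G$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/G$, we have $|Z_t|\le G^{C_3}$ for all $t\le G^2$.
\item[(b)] If $|z-z'|\le G^{-C_0}$, then $\|\cP_1(z,\cdot)-\cP_1(z',\cdot)\|_\TV\le2/G$.
\item[(c)] Let $\rho=G^{C_3}+1$. If $|V-\Pi|\le G^{-C_4}$ on $[-\rho,\rho]^n$ for a polynomial $\Pi$ of degree at most two, then $\|\cP_{G^2+1}(z,\cdot)-\mu_\beta^V\|_\TV\le C/G$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorems \ref{thm:poly} and \ref{thm:opt}(a)]
Let $\Lambda\ge\beta$. Take the automaton of Lemma \ref{lem:auto} with $C_0$ from Lemma \ref{lem:const}; for Theorem \ref{thm:poly} we use $s=2$ and $\alpha=1$. By adding unused states, we may assume that its complexity satisfies $2\Lambda^{C_0}\le N\le\Lambda^C$. Run the schedule of Proposition \ref{prop:run}, and then the constant feedback for a time $T'\ge1$. The parameters $\rho,S,\eta$ and $T'$ are specified below.

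Suppose that $V$ is anharmonic. Construct the variable $X'$ of Lemma \ref{lem:auto} from $\hat x$ and additional independent randomness. Then $Z'=(X',\beta^{-1/2}\Xi)$ has law $\mu_\beta^V$. By Lemma \ref{lem:auto}, Proposition \ref{prop:run}(ii) and \eqref{tail}, the following holds with probability at least $1-C\beta/\Lambda$: the state at the end of the first stage is within $\Lambda^{-C_0}$ of $Z'$, and both points have norm at most $\Lambda$. Lemma \ref{lem:const}(b) with $G=\Lambda$ and the invariance of $\mu_\beta^V$ then give
\begin{equation}\label{final}
\bigl\|\text{law of the final state}-\mu_\beta^V\bigr\|_\TV\le C\beta/\Lambda\,.
\end{equation}

\emph{Steep potentials.} Take $T'=1$, and take $\eta=\eta_0$ and $S$ as in Lemma \ref{lem:dich}(b). Since $S\ge\rho$, we can choose $\rho=N^C\ge\rho_0$ so large that the last term in \eqref{duration} is at most $1$. Every $V$ in the class is anharmonic, so \eqref{final} holds. The duration is at most $C\Lambda^{\kappa+\alpha}$ and the size is at most $\Lambda^C$.

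\emph{General potentials.} Choose, in this order,
\[
G=N^{C_2},\qquad\rho=G^{C_3}+1,\qquad S=L(1+3\sqrt n\,\rho)^L,\qquad\eta=\frac{G^{-C_4}}{C_1\rho S}\,,\qquad T'=G^2+1\,.
\]
Duration and size are at most $\Lambda^C$. If $V$ is anharmonic, \eqref{final} holds as before. If it is not, Lemma \ref{lem:dich}(a) verifies the hypothesis of Lemma \ref{lem:const}(c). By Proposition \ref{prop:run}(i), the constant feedback starts in the ball of radius $G$ with probability at least $1-1/N$. Hence \eqref{final} holds in this case too.

In both cases it remains to take $\Lambda=C\beta/\eps$ with $C$ large. Since $\beta/\eps\ge2$, constant factors can be absorbed into the exponent of $(\beta/\eps)^C$.
\end{proof}

\subsection{A lower bound for all strategies}

We hide one narrow well at the bottom of a flat landscape. A control has to spend a certain time at each possible location before the noise allows it to notice the well.

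\begin{proof}[Proof of Theorem \ref{thm:opt}(b)]
Fix a smooth $V_0\ge0$ that vanishes on $[0,1]^n$ and equals $|x|^p$ for large $|x|$. Fix a smooth $\varphi$ with $0\le\varphi\le1$ that is supported in $(0,1)^n$ and equals $1$ on $[\frac14,\frac34]^n$. Divide $[0,1)^n$ into $m^n$ cubes $\mathcal D_j=x^{(j)}+[0,1/m)^n$, and set
\[
V_j(x)=V_0(x)-c_0m^{-s}\varphi\bigl(m(x-x^{(j)})\bigr)\,,\qquad m=\Bigl\lfloor\Bigl(\frac{c_0\beta}{n\log\beta}\Bigr)^{1/s}\Bigr\rfloor\,.
\]
Here $c_0\in(0,1]$ is so small that $c_0\|\varphi\|_{C^s}\le1$. For $L\ge L_0(n,s,p)$, the potential $V_0$ and all $V_j$ belong to $\cV_{\rm st}(s,p,L)$. Since $\int e^{-\beta V_0}\le C$,
\[
\mu_\beta^{V_j}(x\notin\mathcal D_j)\le Cm^ne^{-\beta c_0m^{-s}}\le C\beta^{n/s-n}\le\tfrac1{10}
\]
for large $\beta$. Let $\bP_j$ be the law of the controlled path on $[0,T]$ in the potential $V_j$. The hypothesis gives $\bP_j(X_T\in\mathcal D_j)\ge\frac25$ for $j\ge1$.

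The control is the same functional for all potentials, and $\nabla(V_j-V_0)$ is bounded. Girsanov's theorem therefore bounds the relative entropy:
\[
\KL(\bP_0|\bP_j)\le\frac12\,\bE_0\int_0^T\bigl|\sigma^{-1}\nabla(V_j-V_0)(X_t)\bigr|^2dt\le Cm^{2-2s}\,\bE_0\int_0^T{\bf 1}_{\mathcal D_j}(X_t)\,dt\,.
\]
The cubes are disjoint, so the sum over $j$ is at most $CTm^{2-2s}$. By the inequalities of Pinsker and Jensen,
\[
\frac25\le\frac1{m^n}\sum_{j\ge1}\Bigl(\bP_0(X_T\in\mathcal D_j)+\sqrt{\tfrac12\KL(\bP_0|\bP_j)}\Bigr)\le m^{-n}+\sqrt{CTm^{2-2s-n}}\,.
\]
Hence $T\ge cm^{2s+n-2}\ge c(\beta/\log\beta)^\kappa$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that, in fixed dimension $n\ge2$ and on the classes \eqref{class}, the exponential relaxation time of feedback cooling is not a consequence of the linearity of the feedback or of ignorance of the landscape. A single schedule of affine feedback with polynomial gains reaches the cold Gibbs measure, to any given accuracy, in polynomial time. For sufficiently large classes of steep potentials, the exponent is determined by the time needed to observe the force through the noise. The nonlinear operations take almost no time there, because they are performed far out, where the force is much stronger than the noise.

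There is also a consequence for optimisation. On $\cV(2,p,L)$ we have $\int e^{-\beta(V-\min V)}dx\ge c\beta^{-n}$, and hence $\mu_\beta^V(V>\min V+\delta)\le C\beta^ne^{-(\beta-1)\delta}$. Theorem \ref{thm:poly} thus gives a schedule that ends within $\delta$ of the globally minimal energy with probability at least $1-\delta$, in a time polynomial in $1/\delta$. By contrast, the low-temperature limit of the constant feedback on finite rescaled time intervals is gradient descent \cite{BHNS}.

The schedules are not practical algorithms. They emulate a grid search, and the polynomial that bounds their gains has a high degree. By Theorem \ref{thm:opt}(b), the exponent of the duration must grow with the dimension when $s$ is fixed.

Several questions remain open. The construction uses four phase-space coordinates and does not cover $n=1$. It uses the position gain $A_t$ and the offset $c_t$, and we do not know whether velocity feedback alone suffices. We have not determined the best exponent for schedules on classes that are not steep. Finally, the two bounds in Theorem \ref{thm:opt} leave a gap of $\beta^{o(1)}$.

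\appendix

\section{Proofs of Lemmas \ref{lem:affine} and \ref{lem:read}}\label{app:pulses}

For $\delta\le1$ let $\Omega_\delta=\{\sup_{t\le\delta}|W_t|\le\delta^{1/4}\}$. Doob's inequality for the eighth moment gives $\bP(\Omega_\delta^c)\le C\delta^2$.

A \emph{free flight} is the control $\sigma u=\gamma Y$, which cancels the friction. Suppose that $|x|\le R$ and $\delta|y|\le R$, where $R\ge2$ and $\delta\le R^{-C}$. Then, on $\Omega_\delta$,
\begin{equation}\label{flight}
|Y_t-y|\le R^C\delta^{1/4}\,,\qquad|X_t-x-ty|\le R^C\delta^{5/4}\qquad(t\le\delta)\,.
\end{equation}
Indeed, as long as $|X_t-x-ty|\le1$, the force is bounded by $R^C$. This gives the first estimate, and integration gives the second. The second estimate in turn shows that the condition persists up to time $\delta$.

\begin{proof}[Proof of Lemma \ref{lem:affine}]
\emph{Step 1: velocity pulses.} Consider the operations
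\[
y_i\leftarrow y_i+a\,,\qquad y_i\leftarrow y_i+az_j\,,\qquad y_i\leftarrow a'y_i\,,
\]
where $|a|\le M$, $z_j$ is a coordinate other than $y_i$, and $1/M\le a'\le M$. Each is the time-one map of an equation $\dot{\bar z}=E\bar z+e$, where the first $n$ rows of $E$ and $e$ vanish, and $|E|$, $|e|$ and $\sup_{0\le t\le1}|\exp(tE)|$ are at most $CM$. Choose the control on $[0,\delta]$ so that $(0,\sigma u)=(EZ+e)/\delta$. With $\bar z(0)=z$ and $b(x,y)=(y,-\nabla V(x)-\gamma y)$, we have
\[
Z_t-\bar z(t/\delta)=\int_0^t\exp\bigl((t-r)E/\delta\bigr)\bigl(b(Z_r)\,dr+(0,\sigma\,dW_r)\bigr)\,.
\]
Integration by parts bounds the stochastic integral by $CM^2\delta^{1/4}$ on $\Omega_\delta$. As long as the left-hand side has norm at most $1$, the other integral is at most $M^C\delta$. If $\delta$ is a sufficiently high power of $1/M$, the operation is therefore realised to order $M$.

\emph{Step 2: the shear $(x,y)\mapsto(x+y,y)$.} Multiply $y$ by $1/\delta$, fly freely for a time $\delta$, and multiply $y$ by $\delta$. Realise the two multiplications to order $\delta^{-2}$ by Step 1. By \eqref{flight}, the result is $(x+y,y)+O(M^C\delta^{5/4})$ with probability at least $1-C\delta^2$. Again we take $\delta=M^{-C}$.

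\emph{Step 3: general maps.} The sequence $y\leftarrow y-x$, $x\leftarrow x+y$, $y\leftarrow y-x$ gives the map $(x,y)\mapsto(y,-x)$, whose inverse is its third power. Conjugating with it extends Step 1 to the position coordinates. Every matrix in $SO(2n)$ is a product of a bounded number of rotations in coordinate planes by angles $|\vartheta|\le\pi/2$. Each such rotation is a product of three operations $z_i\leftarrow z_i+az_j$, with $a=-\tan\frac\vartheta2$, $\sin\vartheta$ and $-\tan\frac\vartheta2$.

Since $\det F\ge0$, there is a singular value decomposition $F=O_1\Delta O_2$ with $O_1,O_2\in SO(2n)$ and $\Delta\ge0$ diagonal. Replacing $\Delta$ by $\Delta+M^{-3}I$ causes an error of at most $M^{-2}$ on the ball of radius $M$. The modified map is a product of a bounded number of operations from Steps 1 and 2. The composition rule realises it to order $2M$, with duration at most $1/M$ and size at most $M^C$.
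\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:read}]
\emph{Step 1: holding the position.} We first prove the assertion for the operation
\[
\Psi(x,y)=\Bigl(x,\;y-\tau\int\nabla V(x+q)\,\nu(dq)+\sqrt\tau\,\sigma\,\Xi\Bigr)\,,
\]
where $\Xi$ is a standard Gaussian vector. Let $r$ be a large integer, $m=r^{n+1}$ and $\delta=\tau/m$. Divide $[-M,M]^n$ into $r^n$ equal cubes. Put $\lfloor m\nu(\mathcal D)\rfloor$ points into each cube $\mathcal D$, and put the remaining points, at most $r^n$, at the origin. The empirical measure of the resulting points $q_1,\dots,q_m$ is within $CM/r$ of $\nu$ in the $1$-Wasserstein distance.

For $k=1,\dots,m$ perform the following cycle: apply $x\leftarrow x+q_k$, fly freely for a time $\delta$, and apply $x\leftarrow x-q_k-\delta y$. Realise the affine maps to order $m^2$. The total duration is at most $\tau+2/m$. Let $\Delta W_k$ be the increment of $W$ during the $k$th flight, and let $\Xi=\tau^{-1/2}\sum_k\Delta W_k$. We discard the events that an affine map fails, that $\Omega_\delta$ fails during a flight, or that a partial sum of the $\Delta W_k$ exceeds $M^2$ in norm. Their total probability is at most $CM^2/m+CM^{-3}$.

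Fix $R=M^C$ larger than $2\sqrt n\,M$ and larger than
\[
M+M\sup_{|x|\le3\sqrt nM}|\nabla V(x)|+|\sigma|M^2+1\,.
\]
Suppose that a cycle starts at a point with $|x|\le M+1$ and $|y|\le R$. By \eqref{flight} and the bound on $\nabla^2V$, it changes this point by
\[
\bigl(0,\,-\delta\nabla V(x+q_k)+\sigma\Delta W_k\bigr)+O\bigl(R^C(\delta^{5/4}+m^{-2})\bigr)\,.
\]
The error terms of all cycles add up to at most $R^Cm^{-1/4}$. If $r$ is a sufficiently high power of $M$, induction therefore shows that every cycle starts at such a point, and that $x$ stays within $R^Cm^{-1/4}$ of its initial value. The final state differs from $\Psi(z)$ by at most $R^C(m^{-1/4}+1/r)\le1/M$.

\emph{Step 2: change of frame.} The case $v=0$ is trivial. By conjugating with a signed permutation matrix of determinant one, where any sign is put on a third coordinate, we may assume that $z_j=x_1$ and $z_i=y_1$. Since $n\ge2$, there are $O_1,O_2\in SO(n)$ with $|h|O_1e_1=h$ and $|v|O_2e_1=-v$. For $\lambda>0$ put
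\[
F_1=O_1\bigl(|h|e_1e_1^\top+\lambda I\bigr)\,,\qquad F_2=\bigl(\tau^{-1}|v|e_1e_1^\top+\lambda I\bigr)O_2^\top\,,\qquad\Phi(x,y)=(F_1x,F_2^{-1}y)\,.
\]
Then $\det\Phi>0$, and
\[
\Phi^{-1}\Psi\Phi(x,y)=\Bigl(x,\;y-\tau F_2\int\nabla V(q+F_1x)\,\nu(dq)+\sqrt\tau\,F_2\sigma\,\Xi\Bigr)\,.
\]
We have $F_1=he_1^\top+O(\lambda)$ and $F_2=-\tau^{-1}e_1v^\top+O(\lambda)$. For $|z|,|\Xi|\le M$, this operation thus differs by at most $M^C\lambda$ from \eqref{read} with $\xi=-v^\top\sigma\,\Xi/|\sigma^\top v|$. Take $\lambda$ to be a high power of $1/M$. Then $\Phi$ and $\Phi^{-1}$ are polynomially bounded, and the assertion follows from Lemma \ref{lem:affine}, Step 1 and the composition rule.
\end{proof}

\section{Proof of Lemma \ref{lem:const}}\label{app:const}

Under the constant feedback, $dY=-(\nabla V(X)+\Gamma Y)\,dt+\sigma\,dW$, with $c\beta I\le\Gamma\le C\beta I$.

\medskip
(a) By It\^o's formula,
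\[
H(Z_t)+L+\tfrac12{\rm tr}(\sigma\sigma^\top)(G^2-t)\,,\qquad0\le t\le G^2\,,
\]
is a nonnegative local supermartingale with initial value at most $G^C$. By the maximal inequality, it stays below $G^{C+1}$ with probability at least $1-1/G$. The claim follows from $H+L\ge\frac12|y|^2+|x|^p/L$.

\medskip
(b) Let $\varphi\colon[0,1]\to\R^n$ be the cubic polynomial with $(\varphi,\dot\varphi)(0)=z'-z$ and $(\varphi,\dot\varphi)(1)=0$. Let $Z$ start at $z$. The process $Z+(\varphi,\dot\varphi)$ starts at $z'$ and equals $Z$ at time $1$. It solves the same equation as $Z$, with $W$ replaced by $W+\int_0^\cdot\sigma^{-1}f_t\,dt$, where
\[
f_t=\ddot\varphi_t+\Gamma\dot\varphi_t+\nabla V(X_t+\varphi_t)-\nabla V(X_t)\,.
\]
Set $f$ equal to zero after $Z$ leaves the ball of radius $G^{C_3}$. By (a), this changes $f$ with probability at most $1/G$. The modified $f$ is bounded by $G^C|z-z'|$. By Girsanov's theorem and Pinsker's inequality, the law of the modified driving path is within $G^C|z-z'|$ of Wiener measure in total variation. The solution is a measurable function of its driving path, so
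\[
\|\cP_1(z,\cdot)-\cP_1(z',\cdot)\|_\TV\le1/G+G^C|z-z'|\,.
\]
This proves (b) if $C_0$ is large enough.

\medskip
(c) Put $\vartheta=G^{-C_4}$, and fix a constant $r_0\ge1$ with $2r_0^p/L\ge4L+5$. For every unit vector $e$, \eqref{class} gives
\[
1\le\Pi(r_0e)+\Pi(-r_0e)-2\Pi(0)\le C\,.
\]
Hence the constant matrix $\nabla^2\Pi$ lies between $cI$ and $CI$. Taylor's formula with step $\sqrt\vartheta$ then yields
\begin{equation}\label{gradclose}
|\nabla V(x)-\nabla\Pi(x)|\le C\rho^L\sqrt\vartheta\qquad(|x|\le G^{C_3})\,.
\end{equation}

Consider the linear system $\dot x=y$, $\dot y=-(\nabla^2\Pi)x-\Gamma y$, and the function
\[
\mathcal E=\tfrac12x^\top(\nabla^2\Pi)x+\tfrac12|y|^2+\epsilon_0\,x\cdot y\,,\qquad\epsilon_0=c_1/\beta\,.
\]
Using $\epsilon_0|x^\top\Gamma y|\le\frac12y^\top\Gamma y+\frac12\epsilon_0^2x^\top\Gamma x$, we find
\[
\dot{\mathcal E}\le-\tfrac12y^\top\Gamma y+\epsilon_0|y|^2-\epsilon_0x^\top(\nabla^2\Pi)x+\tfrac12\epsilon_0^2x^\top\Gamma x\,.
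\]
For a small constant $c_1$, the function $\mathcal E$ is comparable to $|x|^2+|y|^2$ and satisfies $\dot{\mathcal E}\le-c\mathcal E/\beta$. The propagator of the linear system therefore has norm at most $Ce^{-ct/\beta}$.

Let $Z$ and $Z'$ start at $z$ and $z'$ and be driven by the same Brownian motion. By (a), with probability at least $1-2/G$ both stay in the ball of radius $G^{C_3}$ up to time $G^2$. Their difference then solves the linear system with a forcing term that is controlled by \eqref{gradclose}. Since $\beta\le G$,
\[
|Z_{G^2}-Z'_{G^2}|\le CGe^{-cG}+CG\rho^L\sqrt\vartheta\le G^{-C_3C_0}\,,
\]
provided that $C_4$ is large enough. Part (b), with $G^{C_3}$ in place of $G$, now gives
\[
\|\cP_{G^2+1}(z,\cdot)-\cP_{G^2+1}(z',\cdot)\|_\TV\le4/G\,.
\]
Integrating over $z'$ with respect to the invariant measure $\mu_\beta^V$ and using \eqref{tail} proves (c). \qed

\end{document}
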